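\documentclass[a4paper,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Johnson--Lindenstrauss Lemma for the Information Bottleneck with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
The compression term of the information bottleneck (IB) functional is typically infinite for deterministic networks with continuous features. A standard repair is to add isotropic Gaussian noise to the representation. We show that the repaired term bounds the number of neurons the representation needs. Consider a layer of any width and any distribution with finite second moment, whose noisy compression term is $R$ nats. Apply one Gaussian random map, with mean power gain $1+\varepsilon$, onto $\mathrm{poly}(K/\varepsilon)\,(R+1)\log^4(R+2)$ neurons with the same noise level. With probability $1-\varepsilon$, the narrow layer loses at most $\varepsilon$ nats about \emph{every} label with $K$ classes, including labels chosen after the map is known. The mean compression term is at most $(1+\varepsilon)R$. For the Bayes error the dependence on $K$ is polylogarithmic, and for regression with targets in the unit ball there is no dependence on the target dimension. In the worst case the width is optimal in $R$ up to the logarithmic factor. The guarantee holds although a fixed narrow layer cannot in general simulate the wide one. All results concern Bayes-optimal decoders and do not bound their size.
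\end{abstract}}

\maketitle

\section{Introduction}\label{sec:intro}
The information bottleneck (IB) principle~\cite{TPB} judges a representation $L$ of features $X$ by a compression term $I(X;L)$ and a precision term $I(Y;L)$, where $Y$ is the class label. When it was proposed for deep neural networks (DNNs), one hope was that compression would say something about architecture~\cite{TZ}. Amjad and Geiger~\cite{AG} showed that for deterministic DNNs the compression term is typically infinite or piecewise constant. Among their remedies is to add noise $\eta$, inside the network or only in the cost function, which gives
\begin{equation}\label{eq:IB}
 I(X;L+\eta)-\beta I(Y;L+\eta).
\end{equation}
Such noisy representations underlie the training methods of~\cite{Alemi,Kolchinsky} and the measurements of~\cite{Goldfeld}.

The architectural question survives this repair. Amjad and Geiger ask for properties of representations that permit economical networks, and they caution that a small $I(X;L)$ does not imply a simple network~\cite[Secs.~3 and~4]{AG}. Indeed, a layer that carries only a few nats may occupy arbitrarily many dimensions, with no dominant subspace to project on.

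We prove that, for isotropic Gaussian noise, the first term of~\eqref{eq:IB} nevertheless bounds the necessary width. If $L$ has finite second moment and $R=I(X;L+\eta)$, then a random linear layer of width nearly linear in $R$ can take the place of $L$. It uses the same noise level and slightly more power, and it is drawn without looking at the data. For fixed accuracy and a fixed number $K$ of classes, a single draw serves all labels simultaneously: it approximately preserves their precision terms and Bayes errors from deterioration (Theorem~\ref{thm:main} and Corollary~\ref{cor:IB}).

A dataset of $n$ points has $R\le\log n$. The Johnson--Lindenstrauss lemma~\cite{JL} preserves its $\binom n2$ distances with $O(\log n)$ neurons. Our result protects the noisy classification performance of all its $K^n$ labelings with $O(\log n\,(\log\log n)^4)$ neurons, for fixed $K$, accuracy and noise level. No margin or smoothness of the labels is assumed, and fewer neurons suffice if the layer is compressed.

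The difficulty lies in the word ``all''. There are too many labelings for a union bound. One also cannot rebuild the wide noisy layer from the narrow one and then reuse the old decoders: for a fixed matrix this is impossible in general at any width depending on $R$ alone (Sec.~\ref{sec:lower}). Our proof instead shows that the directions in which a decoder needs information can be described, for every task, by one short vector in a coordinate system that does not depend on the task.

Secs.~\ref{sec:setup} and~\ref{sec:tasks} give the setting. Sec.~\ref{sec:main} states the theorem and a lower bound, and Sec.~\ref{sec:use} draws the consequences for classification. Related work is discussed in Sec.~\ref{sec:related}. The proof of the theorem follows the concluding remarks.

\section{Setup and Preliminaries}\label{sec:setup}
Let $L=f(X)\in\reals^d$ be an intermediate representation with distribution $\mu$. We assume only that $\E\|L\|^2<\infty$. The letter $\eta$ denotes a standard Gaussian vector of the appropriate dimension, independent of everything else. Other noise levels are covered by rescaling $L$. For a $k\times d$ matrix $A$, the \emph{wide} layer, the \emph{narrow} layer and the compression term are
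\begin{equation}
 T=L+\eta,\qquad T_A=AL+\eta,\qquad R=I(X;T)=I(L;T).
\end{equation}
A \emph{label} is any random variable (RV) $Y$ distributed jointly with $X$. It need not be a function of $X$.

We write $A\sim\G(k,\gamma)$ if $A$ has $k$ rows and independent $\mathcal N(0,\gamma/k)$ entries. Since $\E\|Ax\|^2=\gamma\|x\|^2$, we call $\gamma$ the gain. Quantities involving $T_A$ are always computed for fixed $A$, so they are RVs when $A$ is random.

Logarithms are natural. The Euclidean and Frobenius norms are both written $\|\cdot\|$, the operator norm is $\|\cdot\|_\op$, and $x_+=\max\{x,0\}$. The letter $C$ denotes universal constants that may change between occurrences.

\section{Narrowing Representations for Classification}\label{sec:tasks}
A narrow substitute for $T$ should
\begin{itemize}
\item[N1] \textbf{have a width set by the compression term,} whatever the width of $L$ or the size of the dataset.
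\item[N2] \textbf{remain compressed.} This rules out defeating the noise by amplification.
\item[N3] \textbf{remain informative for tasks chosen later.} A representation is often stored once and reused, so tasks may depend on $A$.
\end{itemize}

To make N3 precise, we define a \emph{task} as a pair $(g,\Phi)$ of the following kind. For some $q\ge1$ and some compact convex subset $\mathcal P$ of the unit ball of $\reals^q$, the target $g{:}\ \reals^d\to\mathcal P$ is measurable. The function $\Phi$ is twice continuously differentiable near $\mathcal P$, and
\begin{equation}\label{eq:task}
 0\preceq\nabla^2\Phi(p)\preceq\Id,\qquad \|\nabla^2\Phi(p)-\nabla^2\Phi(p')\|_\op\le\|p-p'\|\qquad(p,p'\in\mathcal P).
\end{equation}
Nothing further is required of $g$, and $q$ is unrestricted. The \emph{value} of an observation $O$ for the task is
\begin{equation}
 V(O)=\E\,\Phi\big(\E[g(L)\mid O]\big).
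\end{equation}
By Jensen's inequality, refining $O$ cannot decrease $V(O)$. Let $D_\Phi(p,p')=\Phi(p)-\Phi(p')-\langle\nabla\Phi(p'),p-p'\rangle$ be the Bregman loss. Conditional means minimize this loss, so
\begin{equation}\label{eq:risk}
 V(O)=\E\,\Phi(g(L))-\min_\pi\E\,D_\Phi\big(g(L),\pi(O)\big),
\end{equation}
where $\pi$ ranges over all $\mathcal P$-valued decoders. The largest increase in Bayes risk caused by narrowing is therefore\footnote{By separability the supremum can be restricted to countably many tasks, so no measurability issues arise.}
\begin{equation}
 \Lambda_\mu(A)=\sup_{(g,\Phi)}\big[V(T)-V(T_A)\big].
\end{equation}
Sec.~\ref{sec:use} shows that $\Lambda_\mu(A)$ also controls mutual information and error probability.

\section{Why and How the Compression Term Bounds the Width}\label{sec:main}

\subsection{Random Layers: Nearly Linear Width Suffices}
Our main result meets N1--N3. It is proved in Sec.~\ref{sec:proof}.

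\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. Let $L\in\reals^d$ have distribution $\mu$ and finite second moment, let $R=I(L;L+\eta)$, and let $0<\varepsilon\le1/2$. If
\begin{equation}\label{eq:width}
 k\ge\varepsilon^{-C}(R+1)\log^4(R+2)
\end{equation}
and $A\sim\G(k,1+\varepsilon)$, then
\begin{equation}
 \E\,\Lambda_\mu(A)\le\varepsilon\qquad\text{and}\qquad\E\,I(X;T_A)\le(1+\varepsilon)R.
\end{equation}
\end{thm}

The supremum over tasks stands inside the expectation over $A$. Any upper bound on $R$ can be used in~\eqref{eq:width}, for example the variational bound of~\cite{Alemi} or the non-parametric bound of~\cite{Kolchinsky}.

\subsection{Arbitrary Linear Layers: Linear Width Is Necessary and Simulation Fails}\label{sec:lower}
The following limits apply even if $A$ is designed with full knowledge of $\mu$ and has arbitrarily large entries.

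\begin{prop}\label{prop:lower}
Let $1\le t\le k$ be integers, let $0<r\le k$, and let $X=L\sim\mathcal N(0,\frac rk\Id_{2k})$. Then $r/2\le R\le r$, and every $k\times2k$ matrix $A$ has the following properties.
\begin{itemize}
\item[(a)] Some label with $2^t$ classes satisfies $I(Y;T_A)=0$ and $I(Y;T)\ge tR/(2\pi k)$.
\item[(b)] For every randomized function $\hat T$ of $T_A$, the total variation distance between the distributions of $(L,\hat T)$ and $(L,T)$ is at least $1/2-3/r$.
\end{itemize}
\end{prop}

\begin{proof}
Put $s=r/k\le1$, so that $R=k\log(1+s)\in[r/2,r]$. Choose orthonormal vectors $e_1,\dots,e_k$ in the kernel of $A$, and let $P$ project on their span. Then $PL$ is independent of $T_A$.

For (a), let $Y$ collect the signs of $\langle e_j,L\rangle$ for $j\le t$. The $j$-th sign has squared correlation $\kappa=2s/(\pi(1+s))\ge s/\pi$ with the Gaussian RV $\langle e_j,T\rangle$. By the Gaussian maximum entropy bound, their mutual information is at least $-\frac12\log(1-\kappa)\ge s/(2\pi)$. These $t$ pairs are independent, which gives (a).

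For (b), the RV $\langle PL,\hat T\rangle$ is symmetric, so it is positive with probability at most $1/2$. The RV $\langle PL,T\rangle$ has mean $r$ and variance $r+2r^2/k\le3r$, so it is positive with probability at least $1-3/r$.
\end{proof}

Part (a) with $t=1$ shows that the dependence on $R$ in our results is optimal up to the factor $\log^4(R+2)$. For larger $t$ it shows that a guarantee on the precision term must depend on the number of classes. In part (b), $k$ may be arbitrarily large compared with $R$. Theorem~\ref{thm:main} thus cannot be explained by a decoder that recreates $T$ for a fixed matrix.

\section{How to Use the Narrow Layer}\label{sec:use}
We now translate $\Lambda_\mu(A)$ into the usual performance measures.

\begin{prop}\label{prop:use}
Fix $A$ and let $\Lambda=\Lambda_\mu(A)$. When $T$ is replaced by $T_A$,
\begin{itemize}
\item[(a)] the minimum mean-squared error of every label in a Euclidean unit ball, of any dimension, grows by at most $2\Lambda$;
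\item[(b)] the Bayes error of every label with $K\ge2$ classes grows by at most $3(\Lambda\log^2K)^{1/3}$;
\item[(c)] the precision term of every label with $K\ge2$ classes drops by at most $3(\Lambda K^4)^{1/5}$.
\end{itemize}
\end{prop}

\begin{proof}
We have $\Lambda\le1/2$ by Lemma~\ref{lem:basic} below, and the case $\Lambda=0$ follows by taking limits. For (a), take $g(L)=\E[Y\mid L]$ and $\Phi(p)=\|p\|^2/2$. For (b) and (c), let $g(L)$ be the conditional distribution of $Y$ given $L$, and let $\mathcal P$ be the probability simplex.

For $\theta\ge1$, the function $\psi(p)=\theta^{-1}\log\sum_ye^{\theta p_y}$ lies between $\max_yp_y$ and $\max_yp_y+\theta^{-1}\log K$. Its Hessian lies between $0$ and $\theta\Id$ and is $2\theta^2$-Lipschitz. Hence $\psi/(2\theta^2)$ satisfies~\eqref{eq:task}, and the Bayes error grows by at most $2\theta^2\Lambda+\theta^{-1}\log K$. Choose $\theta=(\Lambda^{-1}\log K)^{1/3}$.

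For $0<t\le1$, let $\psi(p)=\sum_y[(p_y+t)\log(p_y+t)-t\log t]$. Then $t^2\psi$ satisfies~\eqref{eq:task}, and
\[
 0\le\psi(p)-\sum_yp_y\log p_y\le Kt\,(2-\log t)\le2K\sqrt t.
\]
The precision term thus drops by at most $\Lambda/t^2+2K\sqrt t$. Choose $t=(\Lambda/K)^{2/5}$.
\end{proof}

\begin{cor}\label{cor:IB}
Let $\E\|L\|^2<\infty$, $K\ge2$, $0<\varepsilon\le1/2$ and $k\ge(K/\varepsilon)^C(R+1)\log^4(R+2)$. With probability at least $1-\varepsilon$, a matrix $A\sim\G(k,1+\varepsilon)$ satisfies
\begin{equation}\label{eq:alllabels}
 I(Y;T_A)\ge I(Y;T)-\varepsilon\qquad\text{for all labels $Y$ with $K$ classes.}
\end{equation}
Moreover, some $k\times d$ matrix satisfies both~\eqref{eq:alllabels} and $I(X;T_A)\le(1+\varepsilon)R$. The corresponding statements for the Bayes error hold with $(\varepsilon^{-1}\log(2K))^C$ in place of $(K/\varepsilon)^C$.
\end{cor}

\begin{proof}
Put $\lambda=(\varepsilon/3)^5K^{-4}$ and apply Theorem~\ref{thm:main} with $\varepsilon'=\varepsilon\lambda/4$. By Markov's inequality, $\Lambda_\mu(A)\le\lambda$ with probability at least $1-\varepsilon/4$, and then~\eqref{eq:alllabels} holds. Raising the gain to $1+\varepsilon$ preserves this by Lemma~\ref{lem:basic}(b). At gain $1+\varepsilon'$, the event $I(X;T_A)>(1+\varepsilon)R$ has probability at most $(1+\varepsilon')/(1+\varepsilon)\le1-\varepsilon/2$. So some matrix has both properties. For the Bayes error, take $\lambda=(\varepsilon/3)^3/\log^2K$.
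\end{proof}

The matrix in the second statement raises the functional~\eqref{eq:IB} by at most $\varepsilon(R+\beta)$, for all $\beta>0$ and all $K$-class labels at once.

\section{Critical Discussion of Related Work}\label{sec:related}
Three lines of work are close to ours.

The first asks what compression means. Goldfeld et al.~\cite{Goldfeld} related the noisy compression term to clustering, and Adilova et al.~\cite{Adilova} argued that tight clusters are only one of its causes. For jointly Gaussian data, the optimal IB encoder is a noisy projection whose rank changes with $\beta$~\cite{Chechik}. Patel and Shwartz-Ziv~\cite{Patel} used this to connect compression with the local rank of DNNs, and Dai et al.~\cite{Dai} used a variational IB penalty for pruning. Theorem~\ref{thm:main} differs in that it needs neither Gaussian data nor an encoder trained in a particular way.

The second line is dimension reduction. Random projections preserve distances~\cite{JL}, margins of linear classifiers~\cite{AV}, and the costs of all clusterings simultaneously~\cite{MMR}. The last result is the closest to ours in spirit. The strongest route to~\eqref{eq:alllabels} that we know from the literature uses the entropic Kneser--Poulsen theorem of Aishwarya and Li~\cite{AL}, by which contracting $L$ cannot increase $I(L;L+\eta)$. On a dataset of $n$ points, a map with distortion $1\pm\delta$ then changes both terms of $I(Y;T)=I(L;T)-I(L;T\mid Y)$ by $O(\delta R)$. This gives~\eqref{eq:alllabels}, for any $K$, at width $O((R+1)^2\varepsilon^{-2}\log n)$. That bound is cubic in $\log n$ in the worst case and does not apply to continuous features. For fixed $K$ and $\varepsilon$, Corollary~\ref{cor:IB} removes $n$ and is nearly linear in $R$.

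The third line is Bayesian compressed sensing. Wu and Verd\'u~\cite{WV} linked the number of linear measurements to information dimension, the quantity behind the infinite compression term in~\cite{AG}. Jalal et al.~\cite{Jalal} recover a signal with an arbitrary prior from a number of Gaussian measurements proportional to the logarithm of an approximate covering number. Our Lemma~\ref{lem:local} is a variant of their result. Recovery in this sense leaves an error of order $\sqrt R$ in an unknown direction, whereas a label can depend on a displacement of order one. It therefore serves only as a first step.

Several tools in our proof are borrowed. Adding one measurement at a time, and interpolating between linear measurements and a Gaussian channel, are familiar from proofs of replica formulas~\cite{RP,BM}. The dyadic decomposition is the classical device of Rademacher and Menshov, and Lemma~\ref{lem:matrix} is an instance of Tropp's matrix martingale method~\cite{Tropp}. The new step is the task-independent factorization~\eqref{eq:factor}.

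\section{Concluding Remarks}
With isotropic Gaussian noise, the compression term has an architectural meaning. For fixed accuracy and number of classes, about $R$ random linear neurons retain what a layer knows about all labels, up to a logarithmic factor in their number. In the worst case, order $R$ linear neurons are also needed.

The result has clear limits. The narrow layer is appended to the encoder, which does not shrink, and we do not bound the size of the decoders. The theorem thus does not contradict the warning in~\cite{AG} about total complexity. Nor can mixing neurons be replaced by deleting them: a one-hot layer with $d$ equally likely states has $R\le\log d$, but any $k$ of its neurons are all silent on a fraction $1-k/d$ of the inputs. Our bounds are one-sided, and the exponents of $\varepsilon$ and $K$ are too large for practical use. We do not know whether the factor $\log^4(R+2)$ can be removed, or whether the polynomial dependence on $K$ in Corollary~\ref{cor:IB} can be lowered to the $\log K$ required by Proposition~\ref{prop:lower}.

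\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The bound on the compression term is immediate. The information $I(L;AL+\eta)$ is a concave function of $A^TA$~\cite{PP,RPD} that vanishes at zero, and $\E A^TA=(1+\varepsilon)\Id$. Hence
\[
 \E\,I(X;T_A)\le I(L;\sqrt{1+\varepsilon}\,L+\eta)\le(1+\varepsilon)R.
\]

To bound $\Lambda_\mu(A)$, we first suppose that $\|L\|\le\rho$. We exchange the wide observation for the narrow one in small steps (Sec.~\ref{sec:exchange}). A crude estimate of the loss reduces the dimension to a polynomial (Sec.~\ref{sec:poly}). A finer estimate reduces it from there to nearly $\rho^2$ (Sec.~\ref{sec:fine}). Finally, a small fraction of the neurons confines a general $L$ to a ball with $\rho^2$ of order $R+1$ (Sec.~\ref{sec:local}). Throughout, $0<\delta\le1/100$.

\subsection{Elementary Properties}
\begin{lem}\label{lem:basic}
For all distributions $\mu,\nu$ and all matrices of compatible sizes:
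\begin{itemize}
\item[(a)] $0\le\Lambda_\mu(A)\le1/2$, and translating $\mu$ does not change $\Lambda_\mu(A)$.
\item[(b)] If $A^TA\preceq A'^TA'$, then $\Lambda_\mu(A')\le\Lambda_\mu(A)$.
\item[(c)] $\Lambda_\mu(AG)\le\Lambda_\mu(G)+\Lambda_{G\mu}(A)$, where $G\mu$ is the distribution of $GL$.
\item[(d)] $|\Lambda_\mu(A)-\Lambda_\nu(A)|\le4\,\mathrm{TV}(\mu,\nu)$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), constant targets are allowed, and $0\le V(O)-\Phi(\E g(L))\le1/2$ for every $O$. A translation can be absorbed in $g$ and in the decoder. For (b), we can write $A=MA'$ with $\|M\|_\op\le1$, so $T_A$ can be generated by adding independent Gaussian noise to $MT_{A'}$. For (c), replace $g(L)$ by $\E[g(L)\mid GL]$, which changes neither $V(T_G)$ nor $V(T_{AG})$. For (d), note from~\eqref{eq:risk} that $V(T)-V(T_A)$ is a difference of two Bayes risks for a loss with values in $[0,2]$.
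\end{proof}

We will use that, for random vectors $S$ and $F$, the Cauchy--Schwarz inequality applied to each column gives
\begin{equation}\label{eq:CS}
 \|\E[SF^T]\|^2\le\|\E[SS^T]\|_\op\,\E\|F\|^2.
\end{equation}
In Secs.~\ref{sec:exchange}--\ref{sec:fine} we add $\delta\|p\|^2/2$ to the function $\Phi$ of each task. This changes $V(T)-V(T_A)$ by at most $\delta/2$. The Hessian $H(p)=\nabla^2\Phi(p)$ remains $1$-Lipschitz and now satisfies
\begin{equation}\label{eq:strong}
 \delta\Id\preceq H(p)\preceq2\Id.
\end{equation}

\subsection{Exchanging the Wide Layer for the Narrow One}\label{sec:exchange}
We first bound the value of one weak observation from below. It is important that the main error is multiplicative.

\begin{lem}\label{lem:step}
Let $F\in\mathcal P$ have mean $p$. Let $U$ be a centered random vector with $v=\E\|U\|^2<\infty$, and let $S=U+\eta$. Put $c=\E[UF^T]H(p)^{1/2}$ and $\Gamma=\E\,\Phi(\E[F\mid S])-\Phi(p)$. Then
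\[
 \Gamma\ge\tfrac12(1-8\delta^2)\|c\|^2-v\,\mathbf 1\{v>\delta^{16}\}.
\]
\end{lem}

\begin{proof}
We have $\Gamma\ge0$, and $\|c\|^2\le2v$ by~\eqref{eq:CS}. So we may assume $v\le\delta^{16}$. Let $\xi=\E[F\mid S]-p$ and $\zeta=H(p)^{1/2}\xi$. Then $c=\E[S\zeta^T]$ and $\Gamma=\E D_\Phi(p+\xi,p)$.

By~\eqref{eq:strong}, $D_\Phi(p+\xi,p)\ge\delta\|\zeta\|^2/4$ always. On the event $\mathcal E=\{\|\xi\|\le\delta^3\}$, Taylor's formula gives the better bound
\[
 D_\Phi(p+\xi,p)\ge\tfrac12\|\zeta\|^2-\tfrac16\|\xi\|^3\ge\tfrac12(1-\delta^2/3)\|\zeta\|^2.
\]
Since $\|F\|\le1$, Pinsker's inequality yields $\E\|\xi\|^2\le2I(F;S)\le2I(U;S)\le v$. Thus $\Prob(\mathcal E^c)\le\delta^{10}$, and
\[
 \|\E[SS^T\mathbf 1_{\mathcal E^c}]\|_\op\le2v+2\sqrt{3\,\Prob(\mathcal E^c)}\le6\delta^5.
\]
Also $\|\E[SS^T]\|_\op\le1+v$. Applying~\eqref{eq:CS} on $\mathcal E$ and on $\mathcal E^c$ separately,
\[
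 \|c\|\le\sqrt{\frac{2\Gamma(1+v)}{1-\delta^2/3}}+\sqrt{24\delta^4\Gamma}\le(1+4\delta^2)\sqrt{2\Gamma}.
\]
The claim follows because $(1+4\delta^2)^{-2}\ge1-8\delta^2$.
\end{proof}

Until the end of Sec.~\ref{sec:fine} we assume, for a large universal constant $C_0$, that
\begin{equation}\label{eq:standing}
 \|L\|\le\rho,\qquad\rho\ge1,\qquad k\ge2,\qquad k\ge C_0\,\delta^{-16}\rho^2\log^4k.
\end{equation}
Let $m\ge1$, let $A_1,\dots,A_k\sim\G(m,1)$ be independent, and put $h=(1+\delta)/k$. Stacking the blocks $\sqrt hA_i$ gives $A\sim\G(km,1+\delta)$. The narrow layer consists of the observations $S_i=\sqrt hA_iL+\eta_i$.

Let $W(s)$ be the sum of $sL$ and an independent standard Brownian motion in $\reals^d$, so that $W(1)$ is a copy of the wide layer. Define the mixed observation
\[
 O(i,s)=\big(S_1,\dots,S_i,\ (W(s'))_{0\le s'\le s_+}\big),\qquad 0\le i\le k,\quad s\in\reals,
\]
and write $V(i,s)=V(O(i,s))$. For fixed $A$, each observation $O$ determines
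\[
 p(O)=\E[g(L)\mid O],\qquad\Sigma(O)=\Cov(L\mid O),\qquad b(O)=\Cov(L,g(L)\mid O)\in\reals^{d\times q}.
\]
Note that $\tr\Sigma(O)\le\rho^2$.

For $s>0$, the filtering equation~\cite[Ch.~8]{LS} reads $dp=b^Td\hat W$, where $\hat W$ is the innovation Brownian motion. By It\^o's formula, $V(i,\cdot)$ is absolutely continuous with derivative
\begin{equation}\label{eq:deriv}
 V'(i,s)=\tfrac12\E\|b\,H(p)^{1/2}\|^2\quad(s>0),\qquad V'(i,s)=0\quad(s<0),
\end{equation}
where $b$ and $p$ are evaluated at $O(i,s)$. By~\eqref{eq:strong}, $\int V'(i,s)\,ds\le1$.

We randomize the starting point of the exchange. Let $u$ be an independent RV with the symmetric triangular density on $[1,1+\delta]$. This density is at most $2/\delta$ and is $4/\delta^2$-Lipschitz. Put
\[
 O_i=O(i-1,u-ih),\qquad\Sigma_i=\Sigma(O_i),\qquad c_i=b(O_i)H(p(O_i))^{1/2},
\]
except that $\Sigma_i=0$ and $c_i=0$ when $u<ih$. Let $\omega$ collect $u$, $L$ and all noise variables, and let $\E_\omega$ denote expectation with $A$ held fixed. The crucial fact is that $\Sigma_i$ is a function of $\omega$ and $A_1,\dots,A_{i-1}$ only. It depends neither on $A_i$ nor on the task.

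\begin{lem}\label{lem:exchange}
Under~\eqref{eq:standing}, there is a function $Z_0(A)\ge0$ with $\E Z_0\le\delta$ such that, for every $A$ and every task,
\begin{equation}\label{eq:exchange}
 V(T)-V(T_A)\le C\delta+Z_0(A)+\Delta_+,\qquad\text{where}\quad\Delta=h\sum_{i=1}^k\E_\omega\big[\|c_i\|^2-\|A_ic_i\|^2\big].
\end{equation}
Moreover,
\begin{equation}\label{eq:energy}
 h\sum_{i=1}^k\E_\omega\|c_i\|^2\le5/\delta.
\end{equation}
\end{lem}

\begin{proof}
By~\eqref{eq:deriv}, $\E_\omega\|c_i\|^2=2\E_uV'(i-1,u-ih)\le4/\delta$. This proves~\eqref{eq:energy}.

Let $\Psi_i=\E_uV(i,u-ih)$. Since $1\le u\le kh$, we have $\Psi_0\ge V(T)$ and $\Psi_k=V(T_A)$. Passing from $\Psi_{i-1}$ to $\Psi_i$ first shortens the path $W$ and then adds $S_i$. By the Lipschitz bound on the density of $u$, shortening the path costs
\[
 \int_0^h\E_uV'(i-1,u-ih+t)\,dt\le\frac h2\E_\omega\|c_i\|^2+\frac{2h^2}{\delta^2}.
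\]
To bound the gain from $S_i$, apply Lemma~\ref{lem:step} conditionally on $u$ and $O_i$, with $F=g(L)$ and $U=\sqrt hA_i(L-\E[L\mid O_i])$. When $u<ih$, use only that the gain is non-negative. The mean gain is at least
\[
 \frac h2(1-8\delta^2)\E_\omega\|A_ic_i\|^2-\E_\omega\big[v_i\mathbf 1\{v_i>\delta^{16}\}\big],\qquad v_i=h\tr(A_i\Sigma_iA_i^T).
\]
Summing over $i$ and using~\eqref{eq:standing} and~\eqref{eq:energy} gives~\eqref{eq:exchange} with $Z_0=\sum_i\E_\omega[v_i\mathbf 1\{v_i>\delta^{16}\}]$.

Given $\Sigma_i$, the RV $v_i$ is a weighted sum of squared standard Gaussians with total weight at most $h\rho^2$. Jensen's inequality gives $\E e^{v_i/(4h\rho^2)}\le\sqrt2$. Using $x\le e^x$, we obtain
\[
 \E Z_0\le8\sqrt2\,kh\rho^2\exp\big(-\delta^{16}/(8h\rho^2)\big).
\]
By~\eqref{eq:standing} the exponential is at most $1/k$, so $\E Z_0\le12h\rho^2\le\delta$.
\end{proof}

\subsection{Polynomial Width in Any Dimension}\label{sec:poly}
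\begin{lem}\label{lem:poly}
Assume~\eqref{eq:standing} and $m\ge\rho^4/\delta^2$. Then $A\sim\G(km,1+\delta)$ satisfies $\E\Lambda_\mu(A)\le C\delta$.
\end{lem}

\begin{proof}
Apply~\eqref{eq:CS} to $L$ whitened by its conditional mean and covariance. This shows that $c_i=\Sigma_i^{1/2}w_i$ for some $w_i$ with $\|w_i\|^2\le2$. Hence, for every task,
\[
 \|c_i\|^2-\|A_ic_i\|^2\le2\,\big\|\Sigma_i^{1/2}(\Id-A_i^TA_i)\Sigma_i^{1/2}\big\|.
\]
The right-hand side does not depend on the task. Since $A_i$ is independent of $\Sigma_i$, the norm has conditional second moment $((\tr\Sigma_i)^2+\tr\Sigma_i^2)/m\le2\delta^2$. Lemma~\ref{lem:exchange} completes the proof.
\end{proof}

\subsection{Nearly Linear Width}\label{sec:fine}
We now take $m=1$, so that $A_i=a_i^T$ with independent $a_i\sim\mathcal N(0,\Id_d)$. The previous argument fails, because a task could make any one $c_i$ orthogonal to $a_i$. We show that no task can do so for many $i$ at once. We need the following concentration bound.

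\begin{lem}\label{lem:matrix}
Let $B_i$ be $d\times N$ matrices that depend only on $a_1,\dots,a_{i-1}$ and satisfy $\|B_i\|^2\le M$. Let $Z$ be the largest eigenvalue of
\[
 \sum_{i=1}^kB_i^T\big((1-\delta^2)\Id-a_ia_i^T\big)B_i.
\]
Then $\Prob(Z>z)\le Ne^{-\kappa z}$ for all $z$, where $\kappa=2\delta^2/(3M)$.
\end{lem}

\begin{proof}
Condition on $a_1,\dots,a_{i-1}$. Then $x=B_i^Ta_i$ is Gaussian with covariance $Q=B_i^TB_i$, and $\E(xx^T)^2=(\tr Q)Q+2Q^2\preceq3MQ$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
\[
 \E e^{-\kappa xx^T}\preceq\Id-\kappa(1-\delta^2)Q\preceq e^{-\kappa(1-\delta^2)Q}.
\]
The logarithm is operator monotone, so $\log\E e^{-\kappa xx^T}\preceq-\kappa(1-\delta^2)Q$. Lieb's concavity theorem implies $\E\tr e^{F+F'}\le\tr\exp(F+\log\E e^{F'})$ for a fixed symmetric $F$ and a random symmetric $F'$~\cite{Tropp}. It follows that the trace exponential of $\kappa$ times the partial sums is a supermartingale starting at $N$. Hence $\E e^{\kappa Z}\le N$.
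\end{proof}

\begin{lem}\label{lem:fine}
Assume~\eqref{eq:standing} and $d\le k^3$. Then $A\sim\G(k,1+\delta)$ satisfies $\E\Lambda_\mu(A)\le C\delta$.
\end{lem}

\begin{proof}
In Steps 1--3, both $A$ and the task are fixed and arbitrary.

\emph{Step 1: Ridge regression coefficients move slowly.} For $\lambda>0$ and an observation $O$, consider
\[
 Q_O(\beta)=\tr\Cov\big(g(L)-\beta^TL\mid O\big)+\lambda\|\beta\|^2,\qquad\beta\in\reals^{d\times q}.
\]
Its minimizer is $\beta_\lambda(O)=(\Sigma(O)+\lambda\Id)^{-1}b(O)$, and $Q_O(\beta)\ge\min Q_O+\lambda\|\beta-\beta_\lambda(O)\|^2$. Since $Q_O(0)\le1$, we have $\lambda\|\beta_\lambda(O)\|^2\le1$. Define
\[
 J_\lambda(O)=\E\min Q_O,\qquad J_\infty(O)=\E\tr\Cov(g(L)\mid O).
\]
Both lie in $[0,1]$. If $O'$ refines $O$, the law of total variance gives $\E Q_{O'}(\beta_\lambda(O))\le J_\lambda(O)$. Therefore
\begin{align*}
 \lambda\E\|\beta_\lambda(O')-\beta_\lambda(O)\|^2&\le J_\lambda(O)-J_\lambda(O'),\\
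 \E\|p(O')-p(O)\|^2&=J_\infty(O)-J_\infty(O').
\end{align*}
In particular, $J_\lambda$ and $J_\infty$ do not increase under refinement.

Put $\theta_\lambda(O)=\sqrt\lambda\,\beta_\lambda(O)H(p(O))^{1/2}$, so that $\|\theta_\lambda(O)\|^2\le2$. For $H,H'\succeq\delta\Id$ we have $\|H^{1/2}-H'^{1/2}\|_\op\le\|H-H'\|_\op/(2\sqrt\delta)$, as one sees by evaluating the quadratic form of $H-H'$ at an eigenvector of $H^{1/2}-H'^{1/2}$. Consequently,
\begin{equation}\label{eq:slow}
 \E\|\theta_\lambda(O')-\theta_\lambda(O)\|^2\le4\big[J_\lambda(O)-J_\lambda(O')\big]+\frac1{2\delta}\big[J_\infty(O)-J_\infty(O')\big].
\end{equation}

\emph{Step 2: A tree of observations.} The observations $O_1,\dots,O_k$ are not nested, so we connect them through coarser ones. Let $\ell=\lceil\log_2k\rceil$. Consider the dyadic intervals $D=(\alpha,\alpha+t]$, where $t\in\{1,2,4,\dots,2^\ell\}$ and $0\le\alpha<k$ is a multiple of $t$. There are at most $4k$ of them. Put
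\[
 O_D=O\big(\alpha,\,u-(\alpha+t)h\big).
\]
The leaf $(i-1,i]$ carries $O_i$. Each $O_D$ refines $O_{D^*}$, where $D^*$ is the parent of $D$.

Let $J(i,s)\in[0,1]$ be non-increasing in both arguments. We claim that for each length $t<2^\ell$,
\begin{equation}\label{eq:level}
 \E_u\sum_{|D|=t}\big[J(O_{D^*})-J(O_D)\big]\le13/\delta.
\end{equation}
To see this, write $s=u-(\alpha+t)h$. This RV lies in $[-2,2]$ and has density at most $2/\delta$. A left child contributes $J(\alpha,s-th)-J(\alpha,s)$, whose integral over $s\in\reals$ is at most $th$. There are at most $2k/t$ left children, so they contribute at most $4kh/\delta\le5/\delta$ in total. A right child contributes $J(\alpha-t,s)-J(\alpha,s)$. For each fixed $s$, these differences sum over $\alpha$ to at most one. Integrating over $[-2,2]$ bounds their total contribution by $8/\delta$. This proves~\eqref{eq:level}.

Let $j_*=\lceil\log_2d\rceil$ and $\lambda_j=2^{-j}\rho^2$ for $0\le j\le j_*$. Define
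\[
 w_{j,D}=\theta_{\lambda_j}(O_D)-\theta_{\lambda_j}(O_{D^*}),
\]
omitting the second term at the root. Stack these $d\times q$ blocks into an $N\times q$ matrix $w$, where $N\le4kd(j_*+1)$. Apply~\eqref{eq:slow} conditionally on $u$, and then~\eqref{eq:level} with $J=J_{\lambda_j}$ and $J=J_\infty$. Summing over the $\ell$ lengths and over $j$ gives the first of the bounds
\begin{equation}\label{eq:w}
 \E_\omega\|w\|^2\le C\delta^{-2}\log^2k,\qquad\|w\|^2\le8N.
\end{equation}
The second holds because each block has squared norm at most $8$.

\emph{Step 3: A factorization that does not depend on the task.} Suppose $u\ge ih$. For $j<j_*$, let $P_{ij}$ be the spectral projector of $\Sigma_i$ for the interval $(\lambda_j/2,\lambda_j]$. Let $P_{ij_*}$ be the one for $[0,\lambda_{j_*}]$. These projectors sum to $\Id$. Put $M_{ij}=\lambda_j^{-1/2}P_{ij}(\Sigma_i+\lambda_j\Id)$. The formula for $\beta_\lambda$ shows that $P_{ij}c_i=M_{ij}\theta_{\lambda_j}(O_i)$. Telescoping from the root to the leaf,
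\begin{equation}\label{eq:factor}
 c_i=\sum_{j=0}^{j_*}\ \sum_{D\ni i}M_{ij}w_{j,D}=B_iw.
\end{equation}
Here $B_i$ is the $d\times N$ matrix whose block $(j,D)$ equals $M_{ij}$ if $i\in D$ and is zero otherwise. If $u<ih$, then $c_i=B_iw$ holds with $B_i=0$.

We have $\|M_{ij}\|^2\le4\lambda_j\operatorname{rank}P_{ij}$. For $j<j_*$ this is at most $8\tr(P_{ij}\Sigma_i)$, and for $j=j_*$ it is at most $4\lambda_{j_*}d\le4\rho^2$. Exactly $\ell+1$ intervals contain $i$, so
\[
 \|B_i\|^2\le M:=12(\ell+1)\rho^2.
\]
The matrix $B_i$ is determined by $\omega$ and $a_1,\dots,a_{i-1}$. All dependence on the task is contained in $w$.

\emph{Step 4: All tasks at once.} Let $Z$ and $\kappa$ be as in Lemma~\ref{lem:matrix}, which we apply conditionally on $\omega$. With $z_0=2\kappa^{-1}\log N$, integrating the tail bound gives $\E(Z-z_0)_+\le1/(\kappa N)$. By the definition of $Z$, applied to each column of $w$, every task satisfies
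\[
 \sum_i\big(\|c_i\|^2-\|a_i^Tc_i\|^2\big)\le\delta^2\sum_i\|c_i\|^2+Z\|w\|^2.
\]
Multiply by $h$, take $\E_\omega$, and use~\eqref{eq:energy} and both parts of~\eqref{eq:w}. This gives
\[
 \Delta\le5\delta+Chz_0\delta^{-2}\log^2k+8hN\,\E_\omega(Z-z_0)_+.
\]
The right-hand side no longer depends on the task. Since $z_0\le C\delta^{-2}\rho^2\log^2k$, its mean over $A$ is at most
\[
 5\delta+\frac{C\rho^2\log^4k}{\delta^4k}\le C\delta.
\]
Lemma~\ref{lem:exchange} completes the proof.
\end{proof}

The two reductions can be carried out by a single Gaussian matrix.

\begin{lem}\label{lem:bounded}
Assume~\eqref{eq:standing} with $4C_0$ in place of $C_0$. Then, in any dimension $d$, a matrix $A\sim\G(k,1+7\delta)$ satisfies $\E\Lambda_\mu(A)\le C\delta$.
\end{lem}

\begin{proof}
Let $m=\lceil\rho^4/\delta^2\rceil\le k^2$. Draw independently a $km\times d$ matrix $G\sim\G(km,1+\delta)$ and a $k\times km$ matrix $A'\sim\G(k,1+\delta)$. Lemma~\ref{lem:poly} gives $\E\Lambda_\mu(G)\le C\delta$.

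The chi-squared tail bound gives $\Prob(\|GL\|>2\rho)\le e^{-km/8}\le\delta$. Move the mass of $G\mu$ outside the ball of radius $2\rho$ to the origin. Lemma~\ref{lem:basic}(d) and Lemma~\ref{lem:fine}, applied conditionally on $G$, yield $\E\Lambda_{G\mu}(A')\le C\delta$. By Lemma~\ref{lem:basic}(c), $\E\Lambda_\mu(A'G)\le C\delta$.

Write $A'=(A'A'^T)^{1/2}U$, where $U$ has orthonormal rows. A $k\times km$ standard Gaussian matrix has operator norm at most $\sqrt{km}+2\sqrt k$, except with probability $e^{-k/2}\le\delta$~\cite{DS}. Outside this exceptional event,
\[
 \|A'\|_\op\le\sigma:=(1+2\delta)\sqrt{(1+\delta)m},
\]
and the matrix $A''=\sigma UG$ satisfies $(A'G)^T(A'G)\preceq A''^TA''$. Lemma~\ref{lem:basic}(a) and (b) give $\E\Lambda_\mu(A'')\le C\delta$. By rotation invariance of $G$, we have $A''\sim\G(k,(1+\delta)^2(1+2\delta)^2)$. This gain is at most $1+7\delta$, and increasing the gain cannot increase $\Lambda_\mu$.
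\end{proof}

\subsection{From Bounded Representations to Compressed Ones}\label{sec:local}
We now drop~\eqref{eq:standing} and return to a general $L$ with finite second moment.

\begin{lem}\label{lem:local}
Let $\tau=(R+1)/\delta$ and $G_0\sim\G(k_0,\gamma)$, where $k_0\ge32\tau$ and $\delta\le\gamma\le2$. There is an estimate $\hat L$, computed from $G_0$ and $S_0=G_0L+\eta$, such that
\[
 \Prob\big(\|L-\hat L\|^2>288\tau/\delta\big)\le6\delta.
\]
\end{lem}

\begin{proof}
Let $L'$ be a conditionally independent copy of $L$ given $T$, and let $\mathrm{mmse}(s)$ be the minimum mean-squared error of $L$ given $\sqrt sL+\eta$. This function is non-increasing and $R=\frac12\int_0^1\mathrm{mmse}(s)\,ds$~\cite{GSV}. Hence $\E\|L-L'\|^2=2\,\mathrm{mmse}(1)\le4R$. With $r=2\sqrt\tau$, it follows that $\Prob(\|L-L'\|>r)\le\delta$.

Call $x$ \emph{light} if the closed ball of radius $r$ around $x$ has $\mu$-mass at most $e^{-\tau}$, and \emph{heavy} otherwise. The event that $L$ is light and $\|L-L'\|\le r$ has probability at most $e^{-\tau}$ under $\mu\otimes\mu$. Since $I(L;L')\le R$, data processing for relative entropy bounds its true probability by $(R+\log2)/\tau\le\delta$. So $L$ is light with probability at most $2\delta$.

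Let $\mathcal C$ be a maximal set of heavy points with pairwise distances exceeding $2r$. Their balls are disjoint, so $|\mathcal C|\le e^\tau$. Every heavy point is within $2r$ of $\mathcal C$. Let $\hat L$ minimize $\|S_0-G_0z\|$ over $z\in\mathcal C$.

Condition on $L=x$ with $x$ heavy. By the chi-squared and Gaussian tail bounds, all $z\in\mathcal C$ satisfy
\[
 \tfrac\gamma2\|x-z\|^2\le\|G_0(x-z)\|^2\le2\gamma\|x-z\|^2,\qquad|\langle\eta,G_0(x-z)\rangle|\le2\sqrt\tau\,\|G_0(x-z)\|,
\]
except with probability $2e^{\tau-k_0/16}+2e^{-\tau}\le4\delta$. Suppose these inequalities hold. Choose $z_*\in\mathcal C$ within $2r$ of $x$, and put $y_*=\|G_0(x-z_*)\|\le8\sqrt\tau$ and $y=\|G_0(x-\hat L)\|$. The choice of $\hat L$ implies $y^2-4\sqrt\tau\,y\le y_*^2+4\sqrt\tau\,y_*$. Thus $y\le12\sqrt\tau$ and $\|x-\hat L\|^2\le2y^2/\gamma\le288\tau/\delta$.
\end{proof}

\begin{proof}[Proof of the Theorem]
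Let $k\ge2$ satisfy
\begin{equation}\label{eq:final}
 k\ge C_1\delta^{-18}(R+1)\log^4k
\end{equation}
for a large universal constant $C_1$, and let $A\sim\G(k,1+10\delta)$. Split $A$ into its first $k_0=\lceil\delta k\rceil\le2\delta k$ rows, forming $G_0$, and the remaining $k-k_0$ rows, forming $G_1$. The matrix $G_0$ meets the conditions of Lemma~\ref{lem:local}. The matrix $G_1$ has gain at least $(1+10\delta)(1-2\delta)\ge1+7\delta$, and it has enough rows for Lemma~\ref{lem:bounded} with $\rho^2=288(R+1)/\delta^2$.

Let $\nu$ be the conditional distribution of $L$ given $G_0$ and $S_0$. We have $T_A=(S_0,T_{G_1})$. For fixed $A$ and every task, conditioning on $S_0$ gives
\[
 V(T)-V(T_A)\le V(S_0,T)-V(S_0,T_{G_1})\le\E\big[\Lambda_\nu(G_1)\mid A\big].
\]
Let $\nu'$ be obtained from $\nu$ by moving to $\hat L$ all mass farther than $\rho$ from $\hat L$. Lemma~\ref{lem:local} gives $\E\,\mathrm{TV}(\nu,\nu')\le6\delta$. The measure $\nu'$ is independent of $G_1$ and is supported in a ball of radius $\rho$. Lemmas~\ref{lem:basic} and~\ref{lem:bounded} therefore yield
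\[
 \E\Lambda_\mu(A)\le\E\Lambda_{\nu'}(G_1)+24\delta\le C_2\delta
\]
for a universal constant $C_2\ge50$.

Finally, set $\delta=\varepsilon/C_2$. Then $1+10\delta\le1+\varepsilon$, and by Lemma~\ref{lem:basic}(b) the bound persists at gain $1+\varepsilon$. Since $\varepsilon\le1/2$ and $k/\log^4k$ is increasing for $k\ge e^4$, condition~\eqref{eq:width} with a large enough universal $C$ implies~\eqref{eq:final}.
\end{proof}

\end{document}
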